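# SHORT PROOFS OF THE POLAK–HE RATE PRESERVATION THEOREMS FOR SEMI-INFINITE PROGRAMMING AND OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and He showed that three first-order methods keep their asymptotic linear rate bounds when run on adaptively refined discretizations. We give short proofs of all three results: (i) for strongly convex semi-infinite minimax problems, (ii) for strongly convex semi-infinite programs with a strictly feasible point, and (iii) for optimal control problems with a strongly convex terminal cost, a controllability Gramian bounded uniformly above and below, and bounded control iterates. We assume the original second derivative bounds and discretization estimates, add no hypotheses, and obtain the original constants. Convergence and its rate come from the same inequality, so no preliminary global convergence theory is needed.

## KEY WORDS

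adaptive discretization, rate of convergence, minimax, feasible directions, optimal control.

## 1. INTRODUCTION

When a cost function is defined by a maximum over a continuum or by a differential equation, a descent method has to work with approximations to it. Coarse approximations are cheap, and it is natural to refine them as the iterates improve. The main result of Polak and He [Pol.1] is that a simple refinement test does this without worsening the asymptotic rate bound of the method. If $\delta_i$ measures the discretization error at iteration $i$, and $t_i$ is the decrease predicted by the discretized problem, their test is

$$D\delta_i\le t_i^{\sigma},\qquad\text{where } D>0 \text{ and } \sigma>1 \text{ are fixed.}\tag{1.1}$$

Under strong convexity and the other hypotheses recalled below, they prove rate preservation in three settings, in Theorems 2.3, 3.2 and 4.2 of [Pol.1].

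Their proofs have three stages. First, a Cauchy sequence argument and a convergence theorem for the underlying method show that refinement never stops. Second, two summability arguments and the consistency of the optimality functions show that accumulation points are stationary. Third, the rate is derived from two-sided estimates of the optimality function. The constrained case also uses an auxiliary sequence of minimizers and multiplier results from [Pol.3].

We shorten this route in three ways.

1. If refinement stopped, (1.1) would force a fixed decrease at every later step. This observation replaces the first stage.
2. We measure every discretization error against $t_i$. The result is a contraction inequality that needs only a lower bound on $t_i$. The second stage then becomes unnecessary.
3. In the constrained case, one separation inequality, evaluated at three points, gives convergence of the iterates, the limiting multipliers and both rate bounds.

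Several ingredients are known. The algorithms and theorems are those of [Pol.1], where $\sigma>1$ is already used to make the error smaller than the decrease. The estimates in our Lemma 2.1 belong to the classical analysis of the Pironneau–Polak–Pshenichnyi (PPP) method [Pir.1, Pol.2, Psh.1], and we include their proof. Deriving a rate directly from sufficient decrease and gradient domination is Polyak's argument [Ply.1]; see [Kar.1] for a proximal version. Comparing evaluation errors with predicted decrease is standard in trust-region methods [Con.1, Kou.1], and [Ber.1] surveys inexact evaluations more generally.

Other later work treats consistent approximations [Pol.4], rates in terms of a computing budget [Roy.1], and accuracy schedules fixed in advance [Wei.1]. We know of no later simplification of the three theorems themselves, so our comparisons and equation references are to the 1989 memorandum [Pol.1]. Its separate stationarity theorems for nonconvex problems are neither used nor reproved here.

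Section 2 treats minimax problems and contains our only two lemmas. Section 3 treats constrained problems, and Section 4 treats optimal control.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L_2$ and $L_\infty$ norms on $[0,T]$. We let $\mathbb N=\{0,1,\dots\}$. The class $\mathcal S(m,M)$ consists of the twice differentiable functions on $\mathbb R^n$ whose Hessians have all eigenvalues in $[m,M]$ at every point. A sequence converges *R-linearly* if its distance from its limit is $O(\rho^i)$ for some $\rho\in(0,1)$. The Armijo parameters $\alpha,\beta\in(0,1)$ are fixed throughout.

## 2. MINIMAX PROBLEMS

The first problem is

$$\mathbf{MMP}:\quad\min_{x\in\mathbb R^n}\psi(x),\qquad \psi(x)=\max_{1\le j\le l}\ \max_{y\in Y_j}\phi^j(x,y),\tag{2.1}$$

with compact sets $Y_j$. For each integer $q\ge1$, approximations $\phi_q^j$ define $\psi_q$ by the same formula. All these maxima are finite.

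**Assumption 2.1:** There are $K,\tau>0$ and $0<m\le1\le M$ such that

(i) $|\psi(x)-\psi_q(x)|\le Kq^{-\tau}$ for all $x$ and $q$;

(ii) all the functions $\phi^j(\cdot,y)$ and $\phi_q^j(\cdot,y)$ belong to $\mathcal S(m,M)$. ■

Thus $\psi$ is strongly convex and has a unique minimizer $\hat x$.

We describe the PPP step in a form that also serves Section 3. Let $F=\max_a\varphi_a$ be a finite-valued maximum of functions in $\mathcal S(m,M)$, with $F(z)=0$. Put

$$\ell(d)=\sup_a\{\varphi_a(z)+\langle\nabla\varphi_a(z),d\rangle\},\qquad \theta=\min_d\{\ell(d)+\tfrac12|d|^2\},\tag{2.2}$$

and let $h$ attain the minimum. The *PPP step for $F$ at $z$* has *predicted decrease* $t=-\theta$ and leads to the point

$$z^+=z+\lambda h,\qquad\lambda=\max\{\beta^k\mid k\in\mathbb N,\ F(z+\beta^kh)\le-\alpha\beta^kt\}.\tag{2.3}$$

**Lemma 2.1:** If $0<m\le1\le M$, this step satisfies $t\ge0$ and

$$-F(z^+)\ge\frac{\alpha\beta}{M}\,t,\qquad t\ge-mF(x)\quad\text{for all }x.\tag{2.4}$$

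**Proof:** Taylor's theorem gives

$$\ell(d)+\tfrac m2|d|^2\le F(z+d)\le\ell(d)+\tfrac M2|d|^2 .$$

The function $\ell$ is finite and convex with $\ell(0)=0$. Hence $h$ exists, $\theta\le0$, and $\ell(sd)\le s\ell(d)$ for $s\in[0,1]$. For every $d$,

$$\theta\le\ell(md)+\tfrac12|md|^2\le m\big[\ell(d)+\tfrac m2|d|^2\big]\le mF(z+d),$$

which is the second inequality. For $0\le s\le1/M$,

$$F(z+sh)\le s\big[\ell(h)+\tfrac12|h|^2\big]=-st\le-\alpha st .$$

Therefore $\lambda\ge\beta/M$, which gives the first. ■

**Algorithm 2.1 (Polak–He, for MMP):**

*Data:* $x_0\in\mathbb R^n$ and an integer $q_{-1}\ge1$. For $i=0,1,\dots$:

*Step 1:* Find $q_i\ge q_{i-1}$ satisfying (1.1), where $\delta_i=q_i^{-\tau}$ and $t_i$ is the predicted decrease of the PPP step for $\psi_{q_i}(\cdot)-\psi_{q_i}(x_i)$ at $x_i$.

*Step 2:* Take that step to obtain $x_{i+1}$. ■

**Remark 2.1:** As in [Pol.1], all three theorems concern infinite runs, in which Step 1 always finds a finite $q_i$. In such a run, (1.1) implies $t_i>0$. ■

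The next lemma removes the discretization errors in all three settings.

**Lemma 2.2:** Let $\delta_i,t_i>0$ satisfy (1.1), with $\delta_i\to0$. Suppose that $\inf_i a_i>0$ and that, for some $C\ge0$ and all large $i$, the real numbers $\Delta_i,w_i$ satisfy

$$\Delta_i\ge a_it_i-C\delta_i,\qquad t_i\ge w_i-C\delta_i .$$

Then there are $\kappa_i\to1$ such that, for all large $i$,

$$\Delta_i\ge\kappa_ia_i\max\{t_i,w_i\}>0.\tag{2.5}$$

**Proof:** By (1.1), $\rho_i:=C\delta_i/t_i\le CD^{-1/\sigma}\delta_i^{1-1/\sigma}\to0$. The hypotheses give $\Delta_i\ge(1-\rho_i/a_i)a_it_i$ and $\max\{t_i,w_i\}\le(1+\rho_i)t_i$. Take $\kappa_i=(1-\rho_i/a_i)/(1+\rho_i)$. ■

**Theorem 2.1** ([Pol.1, Theorem 2.3])**:** Under Assumption 2.1, every infinite sequence produced by Algorithm 2.1 converges to $\hat x$, and

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})-\psi(\hat x)}{\psi(x_i)-\psi(\hat x)}\le1-\frac{\alpha\beta m}{M}.\tag{2.6}$$

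**Proof:** If $q_i$ were eventually equal to some $q$, then (1.1) and (2.4) would make $\psi_q(x_i)$ fall by at least a fixed positive amount at every later step. This is impossible because $\psi_q\ge\psi(\hat x)-K$. Hence $\delta_i\to0$.

Put $e_i=\psi(x_i)-\psi(\hat x)\ge0$. By (2.4) with $x=\hat x$ and Assumption 2.1(i),

$$e_i-e_{i+1}\ge\frac{\alpha\beta}{M}\,t_i-2K\delta_i,\qquad t_i\ge me_i-2K\delta_i .$$

For large $i$, Lemma 2.2 gives $e_i>0$ and $e_{i+1}\le(1-\kappa_i\alpha\beta m/M)e_i$. This proves (2.6) and $e_i\to0$. Strong convexity gives $\frac m2|x_i-\hat x|^2\le e_i$, so $x_i\to\hat x$. ■

The bound (2.6) is the one known for the PPP method with exact evaluations [Pol.2]. The proof did not use the convergence of the discretized gradients assumed in [Pol.1, Assumption 2.1(ii)].

## 3. CONSTRAINED SEMI-INFINITE OPTIMIZATION PROBLEMS

For $0\le j\le l$, let $\psi^j(x)=\max_{y\in Y_j}\phi^j(x,y)$. Put $\psi=\max_{1\le j\le l}\psi^j$ and $\psi_+=\max\{\psi,0\}$. The second problem is

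$$\mathbf{CSP}:\quad\min\{\psi^0(x)\mid\psi(x)\le0\}.\tag{3.1}$$

The phase I–phase II method of [Pol.3] uses a parameter $\gamma>0$ and the function

$$F_z(x)=\max\{\psi^0(x)-\psi^0(z)-\gamma\psi_+(z),\ \psi(x)-\psi_+(z)\}.\tag{3.2}$$

Replacing each $\phi^j$ by an approximation $\phi_q^j$ defines $\psi_q^0$, $\psi_q$, $\psi_{q+}$ and $F_{z,q}$.

**Assumption 3.1:** There are $K,\tau>0$ and $0<m\le1\le M$ such that

(i) $|\psi^0(x)-\psi_q^0(x)|\le Kq^{-\tau}$ and $|\psi(x)-\psi_q(x)|\le Kq^{-\tau}$ for all $x$ and $q$;

(ii) all the functions $\phi^j(\cdot,y)$ and $\phi_q^j(\cdot,y)$ belong to $\mathcal S(m,M)$;

(iii) $\psi(x^\circ)<0$ for some $x^\circ$. ■

By strong convexity, CSP has a unique solution $\hat x$. Each $F_{z,q}$ is a maximum of the functions $\phi_q^j(\cdot,y)$ shifted by constants, and $F_{z,q}(z)=0$, so Lemma 2.1 applies to it. Moreover,

$$|F_{z,q}(x)-F_z(x)|\le(2+\gamma)Kq^{-\tau}.\tag{3.3}$$

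Let $\Sigma=\{(\mu^0,\dots,\mu^l)\mid\mu^j\ge0,\ \sum_j\mu^j=1\}$. We use two textbook facts about convex functions $f^0,\dots,f^l:\mathbb R^n\to\mathbb R$.

- *Separation* [Roc.1, Theorem 21.1]: if $\max_jf^j\ge0$ everywhere, then there is a $\mu\in\Sigma$ with $\sum_j\mu^jf^j\ge0$ everywhere.
- *Sum rule* [Roc.1, Theorem 23.8]: $\partial(\sum_j\mu^jf^j)=\sum_j\mu^j\partial f^j$ for $\mu\in\Sigma$.

The Lagrangian and the set of Fritz John multipliers are

$$\Lambda(x,\mu)=\mu^0[\psi^0(x)-\psi^0(\hat x)]+\sum_{j=1}^l\mu^j\psi^j(x),$$

$$L(\hat x)=\Big\{\mu\in\Sigma\ \Big|\ 0\in\sum_{j=0}^l\mu^j\partial\psi^j(\hat x),\ \ \sum_{j=1}^l\mu^j\psi^j(\hat x)=0\Big\}.$$

By the sum rule, $\mu\in L(\hat x)$ means that $\hat x$ minimizes $\Lambda(\cdot,\mu)$ with value zero. Since $\Lambda(\hat x,\mu)\le0$ for every $\mu\in\Sigma$,

$$L(\hat x)=\{\mu\in\Sigma\mid\Lambda(x,\mu)\ge0\text{ for all }x\}.\tag{3.4}$$

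This set is compact, and it is nonempty by separation. If $\mu\in\Sigma$ has $\mu^0=0$, then $\Lambda(x^\circ,\mu)<0$. Hence

$$\underline\mu^0:=\min\{\mu^0\mid\mu\in L(\hat x)\}>0 .$$

**Algorithm 3.1 (Polak–He, for CSP):** Run Algorithm 2.1 with $F_{x_i,q_i}(\cdot)$ in place of $\psi_{q_i}(\cdot)-\psi_{q_i}(x_i)$. ■

**Theorem 3.1** ([Pol.1, Theorem 3.2])**:** Under Assumption 3.1, every infinite sequence produced by Algorithm 3.1 converges to $\hat x$, and one of the following holds.

(i) $\psi(x_i)\le0$ for all large $i$, and

$$\limsup_{i\to\infty}\frac{\psi^0(x_{i+1})-\psi^0(\hat x)}{\psi^0(x_i)-\psi^0(\hat x)}\le1-\underline\mu^0\,\frac{\alpha\beta m}{M}.\tag{3.5a}$$

(ii) $\psi(x_i)>0$ for all large $i$, and

$$\limsup_{i\to\infty}\frac{\psi(x_{i+1})}{\psi(x_i)}\le1-\gamma\underline\mu^0\,\frac{\alpha\beta m}{M}.\tag{3.5b}$$

**Proof:** Suppose that $q_i$ is eventually equal to $q$. By (1.1) and (2.4), there is an $\varepsilon>0$ with $F_{x_i,q}(x_{i+1})\le-\varepsilon$ for all large $i$. The second entry of the maximum defining $F_{x_i,q}$ forces $\psi_{q+}(x_i)=0$ from some index on. The first entry then makes $\psi_q^0(x_i)$ fall by at least $\varepsilon$ at every step. This is impossible for a strongly convex function, so $\delta_i\to0$.

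*Descent.* Put

$$e_i=\psi^0(x_i)-\psi^0(\hat x),\quad v_i=\psi_+(x_i),\quad s_i=-\min_xF_{x_i}(x)\ge0,\quad\Delta_i=-F_{x_i}(x_{i+1}).$$

By (2.4) and (3.3), Lemma 2.2 applies with $a_i=\alpha\beta/M$, $w_i=ms_i$ and $C=(2+\gamma)K$. Thus, for large $i$, we have $\Delta_i>0$ and $\Delta_i\ge\nu_is_i$, where $\nu_i\to\alpha\beta m/M$. By (3.2),

$$e_{i+1}\le e_i+\gamma v_i-\Delta_i,\qquad\psi(x_{i+1})\le v_i-\Delta_i .$$

So $v_i$ is eventually nonincreasing, and $\{x_i\}$ is bounded because $\psi$ is strongly convex. Either $v_i=0$ for all large $i$, in which case we set $r_i=e_i$, or $v_i>0$ for all large $i$, in which case we set $r_i=v_i$. In both cases $r_i$ is eventually nonnegative and strictly decreasing, and

$$0<r_{i+1}\le r_i-\nu_is_i\qquad\text{for large }i.\tag{3.6}$$

In particular, $r_i$ converges and $s_i\to0$.

*Separation.* The nonnegative function $F_{x_i}+s_i$ is a maximum of $l+1$ convex functions, one for each $\psi^j$. Hence there is a $\mu_i\in\Sigma$ such that

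$$\Lambda(x,\mu_i)+s_i\ge\mu_i^0(e_i+\gamma v_i)+(1-\mu_i^0)v_i\qquad\text{for all }x.\tag{3.7}$$

We have $\Lambda(\hat x,\mu_i)\le0$ and $\Lambda(x_i,\mu_i)\le\mu_i^0e_i+(1-\mu_i^0)v_i$. Evaluating (3.7) at $\hat x$ and at $x_i$ therefore gives

$$s_i\ge\mu_i^0\max\{e_i,\gamma v_i\}.\tag{3.8}$$

*Passage to the limit.* Let $(x^*,\mu)$ be any accumulation point of the bounded sequence $(x_i,\mu_i)$, and put $e^*=\psi^0(x^*)-\psi^0(\hat x)$. Since $s_i\to0$, (3.7) and (3.8) yield

$$\Lambda(x,\mu)\ge\mu^0e^*\ \text{ for all }x,\qquad\mu^0\max\{e^*,\gamma\psi_+(x^*)\}\le0 .$$

The first inequality at $x^\circ$ excludes $\mu^0=0$. The second then shows that $x^*$ is feasible with $e^*\le0$, so $x^*=\hat x$ and $e^*=0$. The first inequality now says that $\mu\in L(\hat x)$, by (3.4).

Thus $x_i\to\hat x$ and $\liminf_i\mu_i^0\ge\underline\mu^0$. By (3.6) and (3.8), $r_{i+1}/r_i$ is eventually at most $1-\mu_i^0\nu_i$ in the first case and at most $1-\gamma\mu_i^0\nu_i$ in the second. This proves (3.5a) and (3.5b). ■

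These are the bounds known for the exact method [Pol.3]. Evaluation at $\hat x$ already appears in [Pol.1, (3.24)]. The further evaluations at $x_i$ and $x^\circ$ replace the global convergence theorem, the convergence of the minimizers of $F_{x_i}$, and the estimate involving the largest cost multiplier [Pol.1, (3.17b)].

## 4. OPTIMAL CONTROL PROBLEMS

Let $G=L_\infty([0,T];\mathbb R^{n_u})$ and $G(\omega)=\{u\in G\mid\|u\|_\infty<\omega\}$. The third problem is

$$\mathbf{OCP}:\quad\min_{u\in G}c(u),\qquad c(u)=g(\bar x(u)),\tag{4.1}$$

where $\bar x(u)=x(T)$ is the terminal state of

$$\dot x(s)=f(x(s),u(s),s),\qquad x(0)=x_0\in\mathbb R^n .$$

The Jacobian of $\bar x$ is the kernel $J(u)(s)=\Phi_u(T,s)f_u(x(s),u(s),s)$, where $\Phi_u$ is the transition matrix of $\dot y=f_x(x(s),u(s),s)y$. We identify a kernel $J$ with the operator $v\mapsto\int_0^TJ(s)v(s)\,ds$ from $L_2$ to $\mathbb R^n$. Its adjoint is $J^*p=J(\cdot)^{\mathsf T}p$, and $\|J\|_{\rm op}\le\sqrt T\,\|J\|_\infty$. In this notation, $\nabla c(u)=J(u)^*\nabla g(\bar x(u))$.

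**Assumption 4.1:**

(i) The functions $f,f_x,f_u$ are locally Lipschitz. For every $\omega>0$ there is a $K_1(\omega)$ such that $|f(x,u,s)|\le K_1(\omega)(1+|x|)$ whenever $|u|\le\omega$.

(ii) $g\in\mathcal S(m_g,M_g)$, where $0<m_g\le M_g$.

(iii) There are $0<m_c\le M_c$, with $M_gM_c\ge2$, such that

$$m_c|p|^2\le\|J(u)^*p\|_2^2\le M_c|p|^2\qquad\text{for all }u\in G,\ p\in\mathbb R^n.\quad ■$$

By (i) and Gronwall's inequality, the trajectories for $u\in G(\omega)$ exist on $[0,T]$ and stay in one compact set. There $f$ is Lipschitz and $f_x,f_u$ are bounded. A second application of Gronwall's inequality shows that, on $G(\omega)$, $\|J(u)\|_\infty$ is bounded and $\bar x$ is Lipschitz for the $L_\infty$ norm.

By (ii), $g$ has a unique minimizer $\hat x$, and

$$m_g|x-\hat x|\le|\nabla g(x)|,\qquad2m_g[g(x)-g(\hat x)]\le|\nabla g(x)|^2.\tag{4.2}$$

The first inequality follows from $\langle\nabla g(x),x-\hat x\rangle\ge m_g|x-\hat x|^2$. The second follows by minimizing both sides of $g(x+d)\ge g(x)+\langle\nabla g(x),d\rangle+\frac{m_g}2|d|^2$ over $d$.

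Let $G_q$ be the space of controls that are constant on each of $2^q$ equal subintervals of $[0,T]$. These spaces are nested and finite dimensional. Put $G_q(\omega)=G_q\cap G(\omega)$. A numerical integrator supplies maps $\bar x_q:G_q\to\mathbb R^n$, and we set $c_q=g\circ\bar x_q$.

**Assumption 4.2:** Each $\bar x_q$ is continuously differentiable, with Jacobian represented by a kernel $J_q(u)$ whose rows lie in $G_q$. There is a $\tau>0$ and, for every $\omega>0$, a constant $K(\omega)$ such that

(i) $|\bar x_q(u)-\bar x(u)|\le K(\omega)2^{-q\tau}$ for all $q$ and all $u\in G_q(\omega)$;

(ii) $|\bar x_q(u+v)-\bar x_q(u)-J_q(u)v|\le K(\omega)\|v\|_2^2$ for all $q$ and all $u,v\in G_q(\omega)$;

(iii) $\sup_{u\in G_q(\omega)}\|J_q(u)-J(u)\|_\infty\to0$ as $q\to\infty$. ■

**Algorithm 4.1 (Polak–He, for OCP):**

*Data:* $q_{-1}\in\mathbb N$ and $u_0\in G_{q_{-1}}$. For $i=0,1,\dots$:

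*Step 1:* Find $q_i\ge q_{i-1}$ satisfying (1.1), where $\delta_i=2^{-q_i\tau}$, $h_i=-\nabla c_{q_i}(u_i)$ and $t_i=\|h_i\|_2^2$.

*Step 2:* Set $u_{i+1}=u_i+\lambda_ih_i$, where

$$\lambda_i=\max\{\beta^k\mid k\in\mathbb N,\ c_{q_i}(u_i+\beta^kh_i)-c_{q_i}(u_i)\le-\alpha\beta^kt_i\}.\quad ■$$

**Theorem 4.1** ([Pol.1, Theorem 4.2])**:** Let Assumptions 4.1 and 4.2 hold, and let $\{u_i\}$ be an infinite, $L_\infty$ bounded sequence produced by Algorithm 4.1. Then

(i) $\nabla g(\bar x_{q_i}(u_i))\to0$;

(ii) $c(u_i)\to g(\hat x)$;

(iii) $\displaystyle\limsup_{i\to\infty}\frac{c(u_{i+1})-g(\hat x)}{c(u_i)-g(\hat x)}\le1-\frac{4\alpha(1-\alpha)\beta\,m_gm_c}{M_gM_c}$;

(iv) $\bar x_{q_i}(u_i)\to\hat x$ R-linearly;

(v) $u_i$ converges R-linearly in $L_\infty$ to some $\hat u\in G$ with $\nabla c(\hat u)=0$.

**Proof:** Write $z_i=\bar x_{q_i}(u_i)$, $p_i=\nabla g(z_i)$ and $J_i=J_{q_i}(u_i)$, so that $h_i=-J_i^*p_i$. By Assumption 4.2(i), $z_i$ and $p_i$ are bounded. So is $\|J_i\|_\infty$: Assumption 4.2(iii) covers all but finitely many values of $q$, and each remaining $J_q$ is continuous on a finite dimensional space. We may therefore fix $\omega$ with $u_i,u_{i+1},h_i\in G_{q_i}(\omega)$ for all $i$. Let $K=K(\omega)$.

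*Step size.* For $\lambda\in[0,1]$, Assumption 4.2(ii) gives

$$\bar x_{q_i}(u_i+\lambda h_i)=z_i+\lambda J_ih_i+\xi,\qquad|\xi|\le K\lambda^2t_i .$$

Since $\langle p_i,J_ih_i\rangle=-t_i$, Taylor's theorem for $g$ yields

$$c_{q_i}(u_i+\lambda h_i)-c_{q_i}(u_i)\le-\lambda t_i+\tfrac12B_i\lambda^2t_i,\qquad B_i:=2K|p_i|+M_g\big(\|J_i\|_{\rm op}+K\sqrt{t_i}\big)^2 .$$

Every $\lambda\in[0,1]$ with $\lambda\le2(1-\alpha)/B_i$ thus passes the test in Step 2, and

$$\lambda_i\ge\min\{1,\ 2(1-\alpha)\beta/B_i\}.\tag{4.3}$$

The $B_i$ are bounded, so $\inf_i\lambda_i>0$. If $q_i$ were eventually equal to $q$, then (1.1) would make $c_q(u_i)$ fall by at least a fixed positive amount at every later step. This contradicts $c_q\ge g(\hat x)$. Hence $q_i\to\infty$.

*Contraction.* Assumption 4.2(iii) now gives $\eta_i:=\|J_i-J(u_i)\|_{\rm op}\to0$. By Assumption 4.1(iii) and (4.2), for large $i$,

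$$t_i\ge(\sqrt{m_c}-\eta_i)^2|p_i|^2\ge b_i[c_{q_i}(u_i)-g(\hat x)],\tag{4.4}$$

where $b_i:=2m_g(\sqrt{m_c}-\eta_i)^2\to2m_gm_c$. Put $e_i=c(u_i)-g(\hat x)\ge0$. Since $g$ is Lipschitz on bounded sets, $c_{q_i}-c$ is $O(\delta_i)$ at both $u_i$ and $u_{i+1}$. Step 2 and (4.4) therefore give, for some $C$ and all large $i$,

$$e_i-e_{i+1}\ge\alpha\lambda_it_i-C\delta_i,\qquad t_i\ge b_ie_i-C\delta_i .$$

By Lemma 2.2, there are $\kappa_i\to1$ such that, for large $i$,

$$e_i-e_{i+1}\ge\kappa_i\alpha\lambda_i\max\{t_i,b_ie_i\}>0.\tag{4.5}$$

*Consequences.* Since $\inf_i\lambda_i>0$, (4.5) shows that $e_i\to0$ R-linearly. As $e_{i+1}\ge0$, it also shows that $t_i=O(e_i)$. Then $p_i\to0$ R-linearly, by (4.4). This proves (i) and (ii), and (iv) follows from (4.2).

Since $p_i\to0$, $t_i\to0$ and $\|J_i\|_{\rm op}\le\sqrt{M_c}+\eta_i$, we have $\limsup_iB_i\le M_gM_c$. By (4.3) and $M_gM_c\ge2$,

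$$\liminf_{i\to\infty}\lambda_i\ge\frac{2(1-\alpha)\beta}{M_gM_c}.$$

Dividing (4.5) by $e_i$ now gives (iii).

Finally, $\|u_{i+1}-u_i\|_\infty\le\|J_i\|_\infty|p_i|$ tends to zero R-linearly. Summing a geometric series shows that $u_i$ converges R-linearly in $L_\infty$ to some $\hat u\in G$. By continuity of $\bar x$ and Assumption 4.2(i), $\bar x(\hat u)=\lim_iz_i=\hat x$. Hence $\nabla c(\hat u)=J(\hat u)^*\nabla g(\hat x)=0$, which proves (v). ■

The bound in (iii) is the one stated for the exact Armijo method in [Pol.1, Theorem 4.3].

**Remark 4.1:** This argument also repairs two small points in [Pol.1, (4.30)]. That display bounds $|\nabla g|$ by a multiple of the cost gap, whereas the available bound is for $|\nabla g|^2$. It also iterates an inequality for $c_{q_i}$ while $q_i$ changes. Neither point affects the statement of the theorem. ■

## 5. CONCLUSIONS

Under the hypotheses above, the test (1.1) has two effects. It prevents the method from staying at one discretization level, and it makes the discretization error negligible compared with the predicted decrease. The one-step estimates of the exact method then hold up to a factor tending to one. For minimax and control problems, this gives convergence and the rate together. For constrained problems, the only additional tool is the separation inequality (3.7).
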